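# The optimal stopping time of Bayesian optimization: verifying a minimum is as hard as finding it

Claude

*Autonomous unpublished manuscript*

## Abstract

A stopping criterion for Bayesian optimization (BO) should be reliable with any acquisition function, including one that uses knowledge the surrogate model lacks. We determine how early such a criterion can certify an $\epsilon$-optimal point with a small error probability $\delta$. For every Gaussian process prior with noisy evaluations, the answer is an explicit design problem that depends on the realized objective. A single algorithm that sees only its own evaluations nearly attains this time. It therefore keeps pace, objective by objective, with an acquisition rule that knows the entire function. For Hölder kernels on a cube, the ratio of the two stopping times is asymptotically at most $1+\eta$ when the algorithm is allowed accuracy $(1+\eta)\epsilon$ and error probability $\delta^{1-\eta}$. With $N$ candidate points, the result requires $\log(1/\delta)\gtrsim\eta^{-2}\log N$. This threshold is sharp up to a constant: below it, knowing the objective can reduce the number of evaluations from a power of $N$ to a constant.

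## 1 INTRODUCTION

This paper asks how early Bayesian optimization (BO) can be stopped with a guarantee on the point it returns. BO minimizes an expensive function by fitting a Gaussian process (GP) and choosing evaluations with an acquisition function. The acquisition function governs when a good point is found, but the cost of a run is settled only when a stopping criterion accepts that point.

Ishibashi et al. (2023) aimed at a criterion that approaches the theoretically optimal one for arbitrary acquisition functions. They bounded the change in the posterior expected minimum and showed, under assumptions that include the GP-LCB acquisition function, that their bound tends to zero. The optimal stopping time itself was not identified.

The words "any acquisition function" also deserve to be taken literally. Evaluation points are often proposed with the help of experts or language models (Hvarfner et al., 2022; Liu et al., 2024), which may know things about the objective that are absent from the data. Such a source can find the minimum immediately. It can also select points that make the GP posterior confidently wrong. We therefore ask how much it can shorten a run when the stopping criterion must remain reliable whatever the source does.

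Our contributions are as follows.

1: We characterize the earliest reliable stopping time for every GP prior when the error probability is polynomially small in the number of candidates. The lower bound holds even if the acquisition rule knows the objective and can send the criterion arbitrary messages.

2: We give an algorithm that nearly attains this time without such knowledge (Theorem 1). For Hölder kernels it is optimal to first order (Corollary 1). The comparison includes every conventional BO method with a valid stopping rule, and hence the Bayes-optimal one.

3: We prove that the condition on the error probability is sharp up to a constant (Theorem 2). We also show that an additive effective-dimension term is unavoidable, and that simply trusting the posterior is unsafe (Section 5).

## 2 BAYESIAN OPTIMIZATION

Let $\Theta$ be a compact metric space, and let $f$ be a GP on $\Theta$ with continuous mean $m$, kernel $k$ and sample paths. An evaluation at $\theta_t$ returns $y_t=f(\theta_t)+\xi_t$, where the $\xi_t\sim\mathcal N(0,\lambda^{-1})$ are independent and $0<\lambda<\infty$. The returned point must belong to a set $X\subseteq\Theta$ of $N\ge2$ candidates. Its simple regret is

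$$r(z)=f(z)-\min_{x\in X}f(x).$$

For a finite domain one may take $X=\Theta$. Minimization over a whole cube is treated in Corollary 1. We put $\kappa=1+\lambda\max_\theta k(\theta,\theta)$ and write $\bar\Phi$ for the standard normal upper tail.

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$, with norm $\|\cdot\|$, and let $k_\theta=k(\theta,\cdot)$. A *design* $w$ is a finite nonnegative Borel measure on $\Theta$, with mass $|w|$. Define

$$A_w=\lambda\int k_\theta\otimes k_\theta\,dw(\theta),\qquad \|h\|_w^2=\langle h,(I+A_w)h\rangle=\|h\|^2+\lambda\int h^2\,dw,$$

$$\sigma_w(x,z)=\big\|(I+A_w)^{-1/2}(k_x-k_z)\big\|=\max_{\|h\|_w\le1}\{h(z)-h(x)\}.\tag{1}$$

If $w$ counts the evaluations made so far, then $\sigma_w(x,z)$ is the posterior standard deviation of $f(x)-f(z)$, and $\|\cdot\|_w$ is the RKHS norm of the posterior covariance. The *effective dimension* is

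$$d(T)=\sup_{|w|\le T}\operatorname{tr}\big[A_w(I+A_w)^{-1}\big]\le(\kappa-1)T.$$

For every fixed kernel, $d(T)=o(T)$; see Section B in the appendix.

A run involves an acquisition rule and a stopping criterion. Both are measurable and may use private randomness. In each round they may exchange messages at no cost. Then either the criterion stops and returns $\hat\theta\in X$, or the acquisition rule chooses $\theta_t$ and both observe $(\theta_t,y_t)$. Neither sees future noise. Let $\tau\le\infty$ be the number of evaluations.

**Definition 1.** An acquisition rule is *informed* if it receives $f$ as an input. A criterion, which does not receive $f$, is *$(\epsilon,\delta)$-sound* if

$$\Pr\{\tau<\infty,\ r(\hat\theta)>\epsilon\}\le\delta\tag{2}$$

for every informed acquisition rule. The probability includes the draw of $f$. An *ordinary procedure* chooses its points and stops using only its own data and randomness. It is *$(\epsilon,\delta)$-correct* if it satisfies Eq. (2).

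Every correct ordinary procedure defines a sound criterion. This criterion announces the next point the procedure wants and ignores evaluations made elsewhere. Since the noise is fresh, the retained data form an initial segment of a run of the procedure, whatever the acquisition rule does. Lower bounds for sound criteria therefore apply to all correct ordinary procedures.

## 3 EXISTING STOPPING CRITERIA FOR BAYESIAN OPTIMIZATION

Nguyen et al. (2017) stop when the expected improvement is small, and Ishibashi et al. (2023) stop when a bound on the change in the expected minimum is small. These criteria measure progress. Xie et al. (2026) include evaluation costs and prove that their policy is no worse than stopping immediately.

Makarova et al. (2022) certify the simple regret by the difference between upper and lower confidence bounds, and Wang et al. (2026) develop further regret-based certificates. Wilson (2024) stops when the posterior probability of $\epsilon$-optimality is high. Our final test is a union-bound form of this rule; related summed-tail tests appear in Pelissier (2026). Such tests give sufficient conditions for stopping, but do not show that earlier stopping is impossible. Posterior probabilities also presuppose that the points were chosen from the data alone. The failure of this assumption is called preferential sampling in geostatistics (Diggle et al., 2010).

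The closest optimality results concern best-arm identification. Following Chernoff (1959), Garivier and Kaufmann (2016) characterize the optimal expected stopping time as $\delta\to0$ for a fixed instance. Degenne and Koolen (2019) allow several correct answers. For linear models, Soare et al. (2014) introduce an oracle design, and Fiez et al. (2019) match it up to logarithmic factors. Camilleri et al. (2021) give regularized upper bounds for kernels. We use oracle designs, the finite mixtures of alternatives of Degenne and Koolen, and the explore-then-verify scheme of Karnin (2016).

The lower bounds in that literature require correctness for every objective. Equation (2) lets a criterion fail on any set of small prior probability, which may contain all the alternatives that those proofs use. Jang et al. (2024) treat this Bayesian requirement for independent Gaussian arms and determine the expected stopping time up to a logarithmic factor. To our knowledge, no earlier result characterizes the stopping time for the realized objective under an arbitrary GP prior, even among ordinary procedures.

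Certification has also been studied for Lipschitz functions (Bachoc et al., 2021; Zhao, 2026). Our treatment of the acquisition rule as an untrusted prover follows the viewpoint of Goldwasser et al. (2021).

## 4 PROPOSED STOPPING CRITERION

Write $\ell=\log(1/\delta)$. For a realized objective $f$, consider

$$T^*(f;\epsilon,\delta)=\min_{z\in X}\ \inf\Big\{|w|:\ \sqrt{2\ell}\,\sigma_w(x,z)\le f(x)-f(z)+\epsilon\ \text{ for all }x\in X\Big\}.\tag{3}$$

This is the smallest design that separates one candidate from all its rivals by $\sqrt{2\ell}$ posterior standard deviations, up to the tolerance $\epsilon$. We show that it is essentially the optimal stopping time.

### 4.1 Upper and Lower Bounds on the Stopping Time

Fix a slack $\eta\in(0,1/2]$ and a probability $\alpha\in(0,1/2]$. Let $D$ be the largest prior standard deviation of $f(x)-f(z)$ over $x,z\in X$, and set

$$J=\Big\lceil\log_2\Big(2+\frac{D\sqrt{2\ell}}{\epsilon}\Big)\Big\rceil,\qquad L=\log\frac{2(J+2)N^2}{\alpha},\qquad \zeta=\frac{\eta}{15},$$

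$$\rho=\frac{36L}{\zeta^2\ell},\qquad \beta=\sqrt{2L},\qquad B=\sqrt{2\ell}-\beta,\qquad \epsilon'=(1+\eta)\epsilon,\qquad\delta'=\delta^{1-\eta}.$$

Algorithm 1 repeatedly solves Eq. (3) with the unknown margins replaced by upper confidence bounds. It executes a fraction $\rho$ of each of the first $J$ designs and all of the last one. The routine $\mathrm{Round}$, described in Section 4.2, converts a design into a list of evaluations.

---

**Algorithm 1** Stopping criterion with its own evaluation requests

**for** $j=0,1,\dots,J$ **do**

1. Let $n_j$ count the evaluations so far, let $\mu_j$ be the posterior mean, and let $\sigma_j=\sigma_{n_j}$. Put
$$u_j(x,z)=\mu_j(x)-\mu_j(z)+\epsilon+\beta\sigma_j(x,z).$$
2. Let $Z_j=\{z\in X:u_j(x,z)\ge0\text{ for all }x\in X\}$. Let $b_j(x,z)$ be the smallest integer multiple of $\zeta\epsilon$ strictly above $u_j(x,z)$.
3. For $z\in Z_j$, compute
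$$T_j(z)=\min\{|w|:\ B\sigma_{n_j+w}(x,z)\le b_j(x,z)\text{ for all }x\in X\}.\tag{4}$$
Let $(z_j,w_j)$ attain $T_j=\min_{z\in Z_j}T_j(z)$.
4. Evaluate at $\mathrm{Round}(\rho w_j,1/2)$ if $j<J$, and at $\mathrm{Round}(w_J,\zeta)$ if $j=J$.

**end for**

Return any $z\in X$ satisfying
$$\sum_{x\in X}\Pr\{f(z)-f(x)>\epsilon'\mid\text{data}\}\le\delta'.\tag{5}$$
While there is no such $z$, evaluate every candidate once more.

---

**Theorem 1.** *Suppose that $\rho\le1$, that is, $\log(1/\delta)\ge8100L/\eta^2$. Put $\omega(T)=J\{\rho T+6d(\rho T)\}$. Algorithm 1 always stops and is $(\epsilon',\delta')$-correct. Denote its number of evaluations by $\hat\tau$.*

*Let $\tau$ be the stopping time of any $(\epsilon,\delta)$-sound criterion with any informed acquisition rule, run on the same $f$ with independent noise. With probability at least $1-\alpha$, both of the following hold:*

$$\hat\tau\le T+\omega(T)+\frac{45}{\eta}d(T),\qquad\text{where }T=\min\{\tau,\ T^*(f;\epsilon,\delta)\},\tag{6}$$

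$$T^*(f;\epsilon',\delta')\le\tau+\omega(\tau).\tag{7}$$

*Proof outline.* The main step is to show that $T_j\le\tau$ in every phase. By duality, Eq. (4) supplies at most $N$ perturbations of $f$ for each candidate $z$. Each makes $z$ a wrong answer, and every design of mass below $T_j(z)$ is insensitive to at least one of them.

These perturbations depend only on the data of Algorithm 1, so they are fixed translations of its Gaussian posterior. An informed rule can simulate those data privately and then act as though the objective were the unperturbed one. If the competitor often stopped before $T_j$, this rule would violate its soundness.

The first $J$ phases estimate the margins to small relative error, and the last makes Eq. (5) hold. Section A in the appendix gives the complete proof. □

Since $\omega(T)\le6\kappa J\rho T$, Eq. (6) implies

$$\hat\tau\le\kappa\,(6J+45/\eta)\,\tau$$

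for every prior. At a bounded signal-to-noise ratio, complete knowledge of the objective thus saves at most a logarithmic factor, in any dimension. For a fixed kernel, even this factor disappears.

**Corollary 1.** *Let $\Theta=[0,1]^p$, let $m$ and $k$ be Hölder continuous, and measure regret against $\min_\Theta f$, with any point of $\Theta$ allowed as an answer. Fix $\eta,\alpha\in(0,1/2]$. Let $\epsilon\to0$, with $\delta=\delta(\epsilon)$ satisfying $\log(1/\delta)/\log^2(1/\epsilon)\to\infty$.*

*For all small $\epsilon$, there is a $((1+\eta)\epsilon,\delta^{1-\eta})$-correct ordinary procedure such that*

$$\Pr\{\hat\tau\le(1+\eta)\tau+C\}\ge1-\alpha$$

*for every $(\epsilon,\delta)$-sound criterion and every informed acquisition rule. The constant $C$ depends only on $k$, $\lambda$ and $\eta$.*

The proof is in Section B in the appendix. The corollary covers the squared exponential kernel and all Matérn kernels.

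Intuitively, pointing at the minimum does nothing to exclude its rivals. Exclusion requires evidence of strength $\ell$, whereas learning where to collect that evidence requires only strength $L$ per phase. An informed rule saves essentially just this second, smaller cost.

To use the criterion alongside another acquisition function, one can serve its requests in every second round. The combined run is sound and ends within $2\hat\tau$ evaluations.

### 4.2 Formula for Computing the Design

The identity

$$\sigma_w^2(x,z)=\sup_{h\in\mathcal H}\big\{2(h(z)-h(x))-\|h\|_w^2\big\}$$

shows that $\sigma_w^2(x,z)$ is convex and weakly lower semicontinuous in $w$. Problem (4) is feasible because $b_j(x,z)>0$ for $z\in Z_j$. Its minimum is attained by weak compactness. The set $Z_j$ is nonempty because it contains the minimizer of $\mu_j$ on $X$. For finite $\Theta$, Eq. (4) is a semidefinite program.

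For $s\in(0,1)$, the routine $\mathrm{Round}(w,s)$ greedily constructs a counting measure $v$ with

$$I+A_v\succeq(1-s)(I+A_w),\qquad |v|\le|w|+3d(|w|)/s.\tag{8}$$

Its selection formula is Eq. (9) in the appendix.

### 4.3 Threshold for the Error Probability

Theorem 1 assumes that $\log(1/\delta)$ is at least of order $\eta^{-2}\log N$. Just below this order, the conclusion fails badly.

**Theorem 2.** *Fix $\eta\in(0,1/100]$. Let $\Theta=X$ consist of $N$ points with independent standard normal values, and let $\lambda=1$. For all large $N$, there are $\epsilon$ and $\delta$ with $\log(1/\delta)\ge(\log N)/(40\eta^2)$ such that:*

*(a) Some $(\epsilon,\delta)$-sound criterion, with an informed rule and no messages, stops after $\lceil7/\eta^2\rceil$ evaluations with probability $1-o(1)$.*

*(b) Every $((1+\eta)\epsilon,\delta^{1-\eta})$-correct ordinary procedure uses more than $N^{1/10}$ evaluations with probability at least $1/2$.*

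The proof is in Section C in the appendix. In this example the prior alone bounds the minimum value well enough, and only a point with a low value is missing. Advice can supply that point at once.

### 4.4 Possible Limitation and Extension

We assume that the prior and the noise level are known. The constants are not optimized and are too large for direct use. The algorithm must also choose its own evaluations: Section 5.1 shows that its final test is unsafe on points selected by an untrusted rule.

For a fixed $\delta$ such as $0.05$, Theorem 1 does not apply. Determining the value of advice in that regime for particular kernels remains open.

## 5 ANALYTICAL EXAMPLES

We examine three priors. They show why the soundness requirement matters, why the effective dimension appears in Eq. (6), and how the optimal time compares with a standard criterion.

### 5.1 Failure of the Posterior Test

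**Proposition 1.** *For every integer $T$, there are a prior with $N=2$ and a random search rule with the following properties at $\epsilon=1/2$. After $T$ evaluations, some candidate has posterior error probability at most $e^{-T/16}$. Nevertheless, every criterion that almost surely stops by time $T$ under this rule errs with probability at least $0.3$ under some informed rule.*

*Proof.* Let $X=\{0,1\}$, $f(0)=0$ and $f(1)=g$. Add $M$ auxiliary points with values $g+g_i$. Here $g$ and the $g_i$ are independent standard normals, and $\lambda=1$. Random search samples auxiliary points without replacement. The posterior variance of $g$ becomes $(1+T/2)^{-1}$, so deciding by the sign of its mean gives the first claim.

The informed rule draws an independent standard normal $g'$ and scans the auxiliary points in random order. It evaluates a point with value $y$ with probability $\min\{1,\phi(y-g')/(R\phi(y-g))\}$, where $\phi$ is the standard normal density.

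Given $(g,g')$, the accepted values have density proportional to $\min\{R\phi(y-g),\phi(y-g')\}$. This converges in $L^1$ to $\phi(y-g')$ as $R\to\infty$. Their labels are uniformly random and independent of their values.

Take $R$ and then $M$ large. The joint law of $g$ and the first $T$ observations is then within $0.008$ in total variation of the law in which random search is run on an independent objective. Under that law the criterion stops with an answer independent of $g$. It therefore errs with probability $\bar\Phi(1/2)>0.308$. □

### 5.2 Nearly Noiseless Evaluations

**Proposition 2.** *For all large $N$, there is a model with $d(T)\le N$ for all $T$ and $\kappa=O(N\log N)$ in which, for $\epsilon=1$ and $\ell=\log^2N$, the following hold. A sound criterion with an informed rule stops after $\lceil4\ell\rceil$ evaluations with probability $1-o(1)$. Every $(2,\delta^{1/2})$-correct ordinary procedure uses more than $N/4$ evaluations with probability at least $1/2$.*

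Theorem 1 applies to this model for fixed $\eta,\alpha$ and large $N$. Thus an additive term of order $d(\tau)$ is necessary. So is a factor $\kappa$, up to logarithms, in any purely multiplicative bound.

*Proof.* Let $f(\theta)=\langle g,\theta\rangle$ with $g\sim\mathcal N(0,I_N)$. Take $X=\{e_1,\dots,e_N\}$, $\Theta=X\cup\{\pm N^{-1/2}\}^N$ and $\lambda=32N\log N$.

We use standard random fingerprinting. The acquisition rule announces a vector $\tilde g$. The criterion requests $\lceil4\ell\rceil$ independent uniform points of $\{\pm N^{-1/2}\}^N$. If every observation is within $1/(4\sqrt N)$ of $\langle\tilde g,\theta\rangle$, it returns the candidate minimizing $\tilde g$. When $\tilde g=g$, each check fails with probability at most $1/N$.

A wrong answer requires $\|g-\tilde g\|_\infty>1/2$. By flipping the sign at a largest coordinate, we see that $|\langle g-\tilde g,\theta\rangle|>1/(2\sqrt N)$ with probability at least $1/2$. Since the noise is symmetric, each check then fails with probability at least $1/4$. The error probability is at most $(3/4)^{4\ell}\le\delta$.

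Now suppose that an ordinary procedure stops by time $N/4$ with probability at least $1/2$. On that event, its posterior covariance dominates a projection $P$ of rank at least $3N/4$. For its answer $e_z$,

$$\sum_x|P(e_x-e_z)|^2\ge\min_v\sum_x|Pe_x-v|^2\ge\operatorname{tr}P-1\ge N/2.$$

Hence some $g_z-g_x$ has posterior variance at least $1/2$. Also, $\mathbb E\|g\|_\infty\le\sqrt{2\log2N}$. By Markov's inequality, with probability at least $1/4$ the procedure stops by time $N/4$ with all posterior means bounded in absolute value by $4\sqrt{2\log2N}$. Its regret therefore exceeds $2$ with probability at least $\frac14\bar\Phi(O(\sqrt{\log N}))=N^{-O(1)}$, which is larger than $\delta^{1/2}$. □

### 5.3 Squared Exponential Kernel

Consider this kernel on $[0,1]^p$ with $k(\theta,\theta)=1$. Suppose that the realized objective satisfies $f(\theta)\ge f(\theta^*)+c|\theta-\theta^*|^2$ for some $c>0$, and that some $z\in X$ has $f(z)\le f(\theta^*)+\epsilon/2$. Then $f(x)-f(z)+\epsilon$ is at least a constant times $\sqrt\epsilon\,|x-z|$.

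The RKHS embeds in Sobolev spaces of all orders. Interpolation therefore gives $\|\nabla h\|_\infty\le C_a\|h\|_{L^2}^{1-a}\|h\|^a$ for every $a\in(0,1)$. By Eq. (1), the uniform design of mass $T$ satisfies $\sigma_w(x,z)\le C_a|x-z|(\lambda T)^{-(1-a)/2}$. It follows that

$$T^*(f;\epsilon,\delta)\le(\ell/\epsilon)^{1+o(1)}.$$

In contrast, every posterior variance after $t$ evaluations is at least $(1+\lambda t)^{-1}$. The confidence-bound criterion of Makarova et al. (2022), with half-widths of at least $\sqrt\ell$ standard deviations, thus needs order $\ell/\epsilon^2$ evaluations under every acquisition rule.

## 6 CONCLUSION

At high confidence, Eq. (3) determines how early noisy BO can stop, up to the overheads in Theorem 1. This time is attainable without advice, and complete knowledge of the objective cannot substantially improve it. Advice can give large savings when the required confidence is lower or the evaluations are nearly noiseless.

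## References

Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 2021.

F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

V. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

R. Degenne and W. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

P. Diggle, R. Menezes, and T. Su. Geostatistical inference under preferential sampling. *Journal of the Royal Statistical Society, Series C*, 2010.

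K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.

T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

S. Goldwasser, G. Rothblum, J. Shafer, and A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.

C. Hvarfner, D. Stoll, A. Souza, M. Lindauer, F. Hutter, and L. Nardi. πBO: Augmenting acquisition functions with user beliefs for Bayesian optimization. *ICLR*, 2022.

H. Ishibashi, M. Karasuyama, I. Takeuchi, and H. Hino. A stopping criterion for Bayesian optimization by the gap of expected minimum simple regrets. *AISTATS*, 2023.

K. Jang, J. Komiyama, and K. Yamazaki. Fixed confidence best arm identification in the Bayesian setting. *NeurIPS*, 2024.

Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

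T. Liu, N. Astorga, N. Seedat, and M. van der Schaar. Large language models to enhance Bayesian optimization. *ICLR*, 2024.

A. Makarova, H. Shen, V. Perrone, A. Klein, J. B. Faddoul, A. Krause, M. Seeger, and C. Archambeau. Automatic termination for hyperparameter optimization. *AutoML Conference*, 2022.

V. Nguyen, S. Gupta, S. Rana, C. Li, and S. Venkatesh. Regret for expected improvement over the best-observed value and stopping condition. *ACML*, 2017.

A. Pelissier. Certify the decision, not the outcome: Bayesian experimental design on search graphs. arXiv:2612.02877, 2026.

M. Soare, A. Lazaric, and R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.

H. Wang, J. Wang, and Q. Wei. Regret-based $(\epsilon,\delta)$-optimal stopping criteria for Bayesian optimization. arXiv:2605.22561, 2026.

J. Wilson. Stopping Bayesian optimization with probabilistic regret bounds. *NeurIPS*, 2024.

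Q. Xie, L. Cai, A. Terenin, P. Frazier, and Z. Scully. Cost-aware stopping for Bayesian optimization. *ICML*, 2026.

R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

## A Proof of Theorem 1

The proof rests on four lemmas. All choices in phase $j$ are fixed functions of $(n_j,Z_j,b_j)$. By induction this triple takes countably many values, so every selection below is measurable.

The first lemma adapts the barrier method of Batson et al. (2012). See Allen-Zhu et al. (2021) for related rounding results.

**Lemma 1.** *For every design $w$ and $s\in(0,1)$, there is a counting measure $v$ satisfying Eq. (8).*

*Proof.* Put

$$M=I+A_w,\qquad a_\theta=\sqrt\lambda\,M^{-1/2}k_\theta,\qquad Q=\int a_\theta\otimes a_\theta\,dw=I-M^{-1},$$

and let $q=\operatorname{tr}Q\le d(|w|)$. If $q\le s$, then $M^{-1}\succeq(1-s)I$ and $v=0$ suffices.

Otherwise let $K=\lceil|w|+2q/s\rceil\le|w|+3q/s$. We choose $\theta_1,\dots,\theta_K$ so that each operator

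$$U_i=sI-\frac iKQ+\sum_{t\le i}a_{\theta_t}\otimes a_{\theta_t}$$

is positive and invertible, with $\Psi(U_i):=\operatorname{tr}(QU_i^{-1})\le q/s$. This holds for $i=0$.

Suppose it holds for $U=U_i$. Then $Q\preceq\Psi(U)U\preceq(K/2)U$. Hence $Y=U-Q/K$ satisfies $Y\succeq U/2$ and $\Psi(Y)\le2q/s$. With $\Xi=\operatorname{tr}(QY^{-1}QY^{-1})$,

$$\Psi(Y)-\Psi(U)=K^{-1}\operatorname{tr}(QY^{-1}QU^{-1})\le\Xi/K.$$

The Sherman–Morrison formula gives

$$\Psi(Y)-\Psi(Y+a_\theta\otimes a_\theta)=\frac{\langle a_\theta,Y^{-1}QY^{-1}a_\theta\rangle}{1+\langle a_\theta,Y^{-1}a_\theta\rangle}.\tag{9}$$

Against $w$, the numerator integrates to $\Xi$ and the denominator to $|w|+\Psi(Y)\le K$. The maximum of Eq. (9) is therefore at least $\Xi/K$. Choosing a maximizer as $\theta_{i+1}$ completes the induction.

Let $v$ count the chosen points. Then $M^{-1/2}(I+A_v)M^{-1/2}=(1-s)I+U_K\succeq(1-s)I$. □

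**Lemma 2.** *Fix a design $n$, a candidate $z$, numbers $b(x)>0$ and $T\ge0$. Suppose that no design $w$ with $|w|\le T$ satisfies $B\sigma_{n+w}(x,z)\le b(x)$ for all $x\in X$. Then there are $X'\subseteq X$ and functions $h_x\in\mathcal H$, $x\in X'$, such that*

$$h_x(z)-h_x(x)\ge b(x)\quad(x\in X'),\qquad \min_{x\in X'}\|h_x\|_{n+w}\le B\quad\text{whenever }|w|\le T.$$

*Proof.* Let $\mathcal Q$ be the set of finitely supported probability distributions on pairs $(x,h)$ with $h(z)-h(x)\ge b(x)$. Define $F(w,q)=\mathbb E_q\|h\|_{n+w}^2$.

For each $w$ with $|w|\le T$, some $x$ has $B\sigma_{n+w}(x,z)>b(x)$. By Eq. (1), there is then an admissible pair $(x,h)$ with $\|h\|_{n+w}<B$. Thus $\inf_qF(w,q)<B^2$.

The set $\{w:|w|\le T\}$ is convex and weakly compact. The function $F$ is affine in each argument and continuous in $w$. Under these conditions the minimax theorem of Fan (1953) gives

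$$\inf_q\max_wF(w,q)=\max_w\inf_qF(w,q)<B^2,$$

where the outer maximum on the right is attained by upper semicontinuity.

Choose $q$ with $\max_wF(w,q)<B^2$. Let $X'$ be the support of its $x$-marginal, and put $h_x=\mathbb E_q[h\mid x]$. Averaging preserves the linear constraints. By Jensen's inequality, $\sum_xq(x)\|h_x\|_{n+w}^2<B^2$ whenever $|w|\le T$. □

Let $\mu_{J+1}$ and $\sigma_{J+1}$ describe the posterior after phase $J$. Let $\mathcal G$ be the event that

$$|(f-\mu_j)(x)-(f-\mu_j)(z)|\le\beta\sigma_j(x,z)\qquad\text{for all }x,z\in X,\ 0\le j\le J+1.$$

Algorithm 1 is an ordinary procedure, so its GP posterior is the true conditional law of $f$. Hence $\Pr(\mathcal G^c)\le(J+2)N^2e^{-L}$. On $\mathcal G$,

$$f(x)-f(z)+\epsilon\le u_j(x,z)<b_j(x,z)\le f(x)-f(z)+(1+\zeta)\epsilon+2\beta\sigma_j(x,z).\tag{10}$$

**Lemma 3.** *Let $(\tau,\hat\theta)$ be the stopping time and answer of the competitor in Theorem 1. For every $j\le J$,*

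$$\Pr\{\mathcal G,\ \tau<\infty,\ \hat\theta\in Z_j,\ \tau<T_j(\hat\theta)\}\le N^2e^{-L}.$$

*Proof.* Let $\mathcal D$ be the data of Algorithm 1 before phase $j$. Let $v_t$ count the competitor's first $t$ evaluations.

For each $z\in Z_j$ with $T_j(z)>0$, apply Lemma 2 with $n=n_j$, $b=b_j(\cdot,z)$ and $T=\lceil T_j(z)\rceil-1$. This gives functions $h_{x,z}$ that depend only on $\mathcal D$. Set $h_{x,z}=0$ for all pairs that receive no function.

Let $E_{x,z}$ be the event that the pair receives a function and

$$\tau<\infty,\qquad\hat\theta=z,\qquad f(x)-f(z)+\epsilon<b_j(x,z),\qquad\|h_{x,z}\|_{n_j+v_\tau}\le B.$$

By Lemma 2 and Eq. (10), these $N^2$ events cover the event in the statement. Fix one of them, and write $E=E_{x,z}$ and $h=h_{x,z}$. We show that $P(E)\le e^{-L}$, where $P$ is the original law.

*An alternative experiment.* Define a law $P'$ as follows. Draw $\mathcal D$ as under $P$, draw $f'$ from the posterior given $\mathcal D$, and put $f=f'-h$. Run the competitor's acquisition rule with input $f$, but generate its observations from $f'$.

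Under $P'$, the objective $f'$ has the prior law. Given $f'$, an informed rule can generate $\mathcal D$ by privately simulating Algorithm 1. It can then compute $f=f'-h$ and imitate the original rule on that input. Thus $P'$ is a run covered by Definition 1. On $E$,

$$f'(z)-f'(x)\ge f(z)-f(x)+b_j(x,z)>\epsilon.$$

Soundness gives $P'(E)\le\delta$.

*The likelihood ratio.* Let $\mathcal F_t$ be generated by $\mathcal D$, $f$, the private randomness of the competitor's two parties, and their first $t$ observations. Continue the run arbitrarily after $\tau$.

The Cameron–Martin theorem (Bogachev, 1998) states that a Gaussian law translated by an element of squared RKHS norm $V$ has density $e^{S-V/2}$ with respect to the original law, under which $S\sim\mathcal N(0,V)$. Apply it to the posterior given $\mathcal D$ and the translation $-h$. It gives the density $e^{S_0-V_0/2}$ on $\mathcal F_0$, with $V_0=\|h\|_{n_j}^2$. Including the observations,

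$$\frac{dP'}{dP}\Big|_{\mathcal F_t}=e^{S_t-V_t/2},\qquad S_t=S_0+\lambda\sum_{i\le t}h(\theta_i)\{y_i-f(\theta_i)\},\qquad V_t=\|h\|_{n_j+v_t}^2.$$

Each $\theta_i$ is $\mathcal F_{i-1}$-measurable. Hence, for every real $a$, the process $e^{aS_t-a^2V_t/2}$ is a nonnegative $P$-martingale with mean one. Since $E\in\mathcal F_\tau$ and $\tau<\infty$ on $E$,

$$\mathbb E_P[\mathbf 1_Ee^{S_\tau-V_\tau/2}]=P'(E)\le\delta,\qquad\mathbb E_P[\mathbf 1_Ee^{aS_\tau-a^2V_\tau/2}]\le1.$$

Take $\pi=\beta/\sqrt{2\ell}\in(0,1)$ and $a=-\pi/(1-\pi)=-\beta/B$. Then

$$1=\big(e^{S_\tau-V_\tau/2}\big)^{\pi}\big(e^{aS_\tau-a^2V_\tau/2}\big)^{1-\pi}e^{\beta V_\tau/(2B)}.$$

On $E$ we have $V_\tau\le B^2$. Hölder's inequality now yields

$$P(E)\le\delta^{\pi}e^{\beta B/2}=e^{-\beta(\sqrt{2\ell}-B)/2}=e^{-\beta^2/2}=e^{-L}.\qquad\square$$

**Lemma 4.** *On $\mathcal G$, the candidate $z_J$ passes the test (5) at the end of phase $J$. Moreover, $T^*(f;\epsilon',\delta')\le|n_J|+T_J$.*

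*Proof.* We have $\zeta\le1/30$, and $\rho\le1$ gives $\beta\le\zeta\sqrt{2\ell}/6$. In particular, $B\ge(1-\zeta)\sqrt{2\ell}\ge\frac43\sqrt\ell$.

For $j<J$, Eq. (8) and $\rho\le1$ imply $I+A_{n_{j+1}}\succeq(\rho/2)(I+A_{n_j+w_j})$. Since $\beta\sqrt{2/\rho}=\zeta\sqrt\ell/3$, Eq. (4) gives

$$\beta\sigma_{j+1}(x,z_j)\le\frac{\zeta}{4}\,b_j(x,z_j).\tag{11}$$

Let $x^*$ minimize $f$ on $X$, and put $s_j=2^{-j}\beta D$. We claim that for $j\le J$,

$$\beta\sigma_j(x,x^*)\le s_j+\zeta\{r(x)+\epsilon\}\qquad(x\in X).\tag{12}$$

This holds for $j=0$. If it holds for $j$, the triangle inequality for $\sigma_j$ and Eq. (10) give

$$b_j(x,z)\le(1+2\zeta)r(x)-(1-2\zeta)r(z)+(1+5\zeta)\epsilon+4s_j.\tag{13}$$

The right side is at most $2\{r(x)+\epsilon\}+4s_j$. Applying Eq. (11) to both $x$ and $x^*$, we obtain

$$\beta\sigma_{j+1}(x,x^*)\le\frac\zeta4\{2r(x)+4\epsilon+8s_j\}\le\zeta\{r(x)+\epsilon\}+s_{j+1}.$$

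This proves Eq. (12), and hence Eq. (13), for all $j\le J$.

Now write $z=z_J$. The choice of $J$ ensures $s_J\le\beta\epsilon/\sqrt{2\ell}\le\zeta\epsilon$. Since $b_J(x^*,z)>0$, Eq. (13) gives

$$r(z)\le\frac{1+9\zeta}{1-2\zeta}\,\epsilon\le2\epsilon.$$

Substituting this back into Eq. (13),

$$b_J(x,z)\le(1+2\zeta)\{f(x)-f(z)\}+(1+17\zeta)\epsilon\le(1+2\zeta)\{f(x)-f(z)+\epsilon'\}.$$

Together with Eq. (4), this yields

$$(1-3\zeta)\sqrt{2\ell}\,\sigma_{n_J+w_J}(x,z)\le f(x)-f(z)+\epsilon'.\tag{14}$$

As $(1-3\zeta)^2\ge1-\eta$, the design $n_J+w_J$ is feasible for $T^*(f;\epsilon',\delta')$. This proves the second assertion.

By Eq. (8), $(1-\zeta)\sigma_{J+1}\le\sigma_{n_J+w_J}$. On $\mathcal G$, Eq. (14) therefore implies

$$\mu_{J+1}(x)-\mu_{J+1}(z)+\epsilon'\ge(1-5\zeta)\sqrt{2\ell}\,\sigma_{J+1}(x,z).$$

Each term of Eq. (5) is at most $e^{-(1-5\zeta)^2\ell}\le\delta^{1-10\zeta}$, and a term with zero posterior variance vanishes. Finally, $N\le e^L\le\delta^{-\zeta}$, so the sum is at most $\delta^{1-11\zeta}\le\delta'$. □

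We now complete the proof of Theorem 1. Repeated evaluation of all candidates drives their posterior variances to zero. The minimizer of the posterior mean then passes Eq. (5), so Algorithm 1 always stops. Taking expectations in Eq. (5) at the stopping time shows that it is $(\epsilon',\delta')$-correct.

Exclude $\mathcal G^c$, the $J+1$ events of Lemma 3, and the event that the competitor returns a wrong answer. Since $\delta\le e^{-L}$, their total probability is at most $2(J+2)N^2e^{-L}=\alpha$. We work outside these events.

If $\tau<\infty$, then $r(\hat\theta)\le\epsilon$, so Eq. (10) places $\hat\theta$ in every $Z_j$. Lemma 3 then gives $T_j\le T_j(\hat\theta)\le\tau$. The inequality $T_j\le\tau$ is trivial if $\tau=\infty$.

By Eq. (10), every pair $(z,w)$ feasible in Eq. (3) has $z\in Z_j$ and is feasible in Eq. (4). Hence $T_j\le T=\min\{\tau,T^*(f;\epsilon,\delta)\}$ for all $j$.

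Equation (8) now gives $|n_J|\le J\{\rho T+6d(\rho T)\}=\omega(T)$. The last phase uses at most $T+3d(T)/\zeta=T+45d(T)/\eta$ evaluations. Lemma 4 yields both Eq. (6) and Eq. (7). □

## B Proof of Corollary 1

We first show that $d(T)=o(T)$. The set $\{k_\theta:\theta\in\Theta\}$ is compact in $\mathcal H$. For any $s>0$, there is therefore a finite-rank orthogonal projection $P$ with $\lambda\|(I-P)k_\theta\|^2\le s$ for all $\theta$. The operator $A_w(I+A_w)^{-1}$ is bounded above by both $I$ and $A_w$. Using the first bound on the range of $P$ and the second on its complement gives

$$d(T)\le\operatorname{rank}P+sT.\tag{15}$$

By Kolmogorov's continuity theorem, $f$ has an almost surely finite $a$-Hölder seminorm for some $a>0$. By Fernique's theorem (Bogachev, 1998), this seminorm has Gaussian tails. For small $\delta$, it is therefore at most $C_0\sqrt\ell$ except with probability $\delta$, where $C_0$ depends only on the prior.

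Put $\eta_0=\eta/4$. Choose a grid $X$ such that, outside this exceptional event, rounding any point to its nearest grid point changes $f$ by at most $\eta_0\epsilon$. We can take $\log N=O(\log(\ell/\epsilon))$.

Rounding the competitor's answer gives a $((1+\eta_0)\epsilon,2\delta)$-sound criterion for $X$, with the same stopping time. Run Algorithm 1 with these parameters and slack $\eta_0$. Its regret against $\min_\Theta f$ is at most

$$(1+\eta_0)^2\epsilon+\eta_0\epsilon\le(1+\eta)\epsilon,$$

except with probability $(2\delta)^{1-\eta_0}+\delta$. This is at most $\delta^{1-\eta}$ for small $\delta$.

Both $J$ and $L$ are $O(\log(\ell/\epsilon))$, so $J\rho=O(\log^2(\ell/\epsilon)/\ell)\to0$. For small $\epsilon$, Theorem 1 thus applies with $\omega(T)\le\eta T/2$. Taking $s=\eta^2/360$ in Eq. (15) gives $45d(T)/\eta_0\le C+\eta T/2$. Equation (6) proves the claim. □

## C Proof of Theorem 2

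Put

$$s=\sqrt{\log N},\qquad u=\frac{s}{4\eta}\ge25s,\qquad\epsilon=u-s,\qquad\delta=2Ne^{-u^2/2}.$$

For large $N$, we have $\log(1/\delta)=s^2/(32\eta^2)-s^2-\log2\ge s^2/(40\eta^2)$.

(a) Let $K=\lceil7/\eta^2\rceil$. The criterion returns $z$ if the first $K$ evaluations are all at $z$ and their average is at most $-1.1s$. Otherwise it never stops.

An error requires $\min f<-u$ or $f(z)>-s$. In the second case, the average of the first $K$ noise variables is below $-0.1s$. For every acquisition rule, the error probability is therefore at most

$$Ne^{-u^2/2}+e^{-Ks^2/200}\le\delta.$$

An informed rule evaluates the minimizer $K$ times. Since $\min f\le-1.3s$ with probability $1-o(1)$, the criterion stops with probability $1-o(1)$.

(b) Suppose that an ordinary procedure stops within $T=\lfloor N^{1/10}\rfloor$ evaluations with probability at least $1/2$. Truncate its run at time $T$. Assign independent standard normal values $g_1,g_2,\dots$ to the points in the order in which they are first evaluated or returned, and then to the remaining points. This produces the prior law. The truncated run and the value of its answer are independent of $g_{T+2}$.

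The probability that $\min_{i\le T+1}g_i<-s/2$ is at most $(T+1)N^{-1/8}=o(1)$. With probability at least $1/4$, the procedure thus stops by time $T$ and returns a point with value at least $-s/2$.

Since $s/2+(1+\eta)\epsilon\le u-s/4$, this answer is wrong whenever $g_{T+2}<-(u-s/4)$. Using $\bar\Phi(a)\ge e^{-a^2/2}/(6a)$ for $a\ge1$, the error probability is at least

$$\frac1{24u}\exp\Big(-\frac{u^2}2+\frac{us}4-\frac{s^2}{32}\Big).$$

On the other hand, $\eta u=s/4$ gives

$$\delta^{1-\eta}\le2\exp\Big(-\frac{u^2}2+\frac{us}8+s^2\Big).$$

Because $u\ge25s$, the ratio of the first expression to the second is at least $e^{2s^2}/(48u)$, which tends to infinity. The procedure is therefore not $((1+\eta)\epsilon,\delta^{1-\eta})$-correct for large $N$. □
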